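# A Note on How Far Dual Compactness Can Be Relaxed for Concavity Cuts in Bilevel Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campêlo, Dantas and Scheimberg repaired the penalty algorithm of White and Anandalingam under the assumption that the follower's dual polyhedron is compact. We determine how much of this assumption their cuts need. Finitely many cuts of their type, taken from simplicial cones, can exhaust the dual polyhedron only if a simplicial cone fits between two cones defined by the constraints. This holds for all objectives, penalty parameters, tolerances and vertex rules. The condition is also sufficient, provided that the leader relaxation has a nonempty bounded solution set, a positive tolerance is allowed, and the apex of a cone need not be a vertex. Recognizing the condition is NP-hard. With the same provisos, simplicial cuts that may tilt against unbounded edges succeed for generic data. Even these fail on an example with four constraints.

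**Key words:** Bilevel linear programming; Concavity cut; Penalty function; Recession cone

## 1. Introduction

The duality gap penalty turns a linear bilevel program into the maximization of a convex function over the follower's dual polyhedron. White and Anandalingam [13] proposed to solve that problem with the concavity cuts of Tuy [11]. The bilevel program is

$$(P)\quad \max_{(x,y)}\ F(x,y)=ax+by\quad\text{s.t. } x\geqslant0,\ \ y \text{ solves }\max_y\{dy: Ax+By\leqslant p,\ y\geqslant0\},$$

with $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $p\in\mathbb R^m$. Put

$$Z=\{(x,y)\geqslant0:Ax+By\leqslant p\},\qquad W=\{w\geqslant0:wB\geqslant d\},$$

and let $X$ be the projection of $Z$ on the $x$-space.

Campêlo, Dantas and Scheimberg [4] corrected several points of [13]. In particular, they extended the cuts to edges with infinite steplength. They work under two hypotheses:

[A] $W\neq\emptyset$ and the leader relaxation $\max\{F(x,y):(x,y)\in Z\}$ is solvable.

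[B] $W$ is compact.

Hypothesis [B] is restrictive, since it never holds when $Z$ is nonempty and compact ([4], Theorem 5). It is motivated by an example in which one step of the algorithm cannot supply the next vertex. One might hope that a better way of choosing vertices would make it unnecessary.

We show that the obstacle lies in the cuts themselves. Consider the cones

$$R=\{r\geqslant0:rB\geqslant0\},\qquad D=\{r:r(p-Ax)\geqslant0\ \ \forall x\in X\}.\tag{1}$$

They depend only on the constraints, and $R\subseteq D$. Define the *excess* of a pointed polyhedral cone as its number of extreme rays minus its dimension. Excess zero means that the cone is simplicial. For $k\geqslant0$ we introduce:

[B$_k$] There is a pointed polyhedral cone $S$ of excess at most $k$ with $R\subseteq S\subseteq D$.

Since [B] says that $R=\{0\}$, it implies [B$_0$]. We prove that cuts of the type used in [4], taken from cones of excess at most $k$, cannot exhaust $W$ unless [B$_k$] holds. We also prove the converse when the relaxation has a bounded solution set, the tolerance is positive, and any cone containing the current polyhedron may be used.

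The closest earlier study is that of Alarie et al. [1], who relate the depth of concavity cuts for bilinear programs to boundedness assumptions. Zwart [14] gave examples on which particular algorithms do not terminate, whereas our obstruction applies to every choice of cuts in the class. For polytopes, convergent methods with modified or stronger cuts are proposed by Porembski [7], Sherali and Shetty [9] and Bienstock et al. [3], and we claim no novelty for the compact case. Nested simplices are familiar from nonnegative matrix factorization [12]. To our knowledge they have not been connected with the termination of cutting methods.

Section 2 defines the cuts. Section 3 proves the characterization, and Section 4 interprets [B$_0$] and shows that it is NP-hard to check. Section 5 treats a wider class of cuts. Examples and conclusions follow in Sections 6 and 7.

## 2. Cuts for the penalized problem

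We assume [A] throughout. For $K>0$ and $w\in\mathbb R^m$ let

$$\Theta(w,K)=\sup\{F(x,y)-K[w(p-Ax)-dy]:(x,y)\in Z\}.$$

By [4], the maximum $\Theta^*$ of $\Theta(\cdot,K)$ over $W$ is attained, and it yields a solution to (P) when $K$ is large. Let $\gamma$ be the incumbent value, possibly increased by a tolerance. The task of the cuts is to prove that $W$ lies in

$$C=\{w:\Theta(w,K)\leqslant\gamma\}.$$

This set is an intersection of half-spaces with inner normals $p-Ax$, $x\in X$. When nonempty, it therefore has recession cone $D$, whatever $K$ and $\gamma$ are. The recession cone of $W$ is $R$.

DEFINITION. A *cut* for a polyhedron $Q$, relative to a closed convex set $C$, consists of an affine inequality $h(w)\geqslant0$ and a translated pointed cone $\Sigma=v+\operatorname{cone}\{t^s\}$ with finitely many edges, such that

$$Q\subseteq\Sigma,\qquad\{w\in\Sigma:h(w)<0\}\subseteq C.\tag{2}$$

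Its excess is that of its cone, and it is *simplicial* if the excess is zero. It is *monotone* if $h$ is nondecreasing along every edge direction $t^s$. A *certificate* for $Q$ is a finite sequence of cuts, each for the polyhedron left by its predecessors, that leaves the empty set.

A cut remains a cut if $Q$ shrinks or $C$ grows. Ordinary intersection cuts [2, 11] are monotone and simplicial, whether the basis is feasible or not and whether the steps are full or shortened.

The cuts of [4] are monotone as well. At a locally optimal vertex $w^1$, each edge $t^s$ is followed for the largest steplength $\alpha_s\in(0,+\infty]$ that stays in $C$. When $\alpha_s$ is finite, put $\nu^s=w^1+\alpha_st^s$. Up to normalization, the cut set $\Lambda(w^1)$ consists of the functions $h$ such that $h(w^1)\leqslant0$, $h(\nu^s)\geqslant0$ for finite $\alpha_s$, and $h$ is nondecreasing along $t^s$ for infinite $\alpha_s$. The proof of Proposition 2 in [4] gives (2). At a nondegenerate vertex these cuts are simplicial.

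The stopping test of [4] succeeds when no point of $W$ satisfies all of $\Lambda(w^1)$. In that case one monotone cut is already a certificate. It is obtained by strictly separating $W$ from $\operatorname{conv}\{\nu^s\}+\operatorname{cone}\{t^s\}$, or by taking $h=-1$ if all steps are infinite. So our negative results cover that algorithm, as well as versions of it that keep their earlier cuts.

## 3. The weakest assumption

The excess of a cone is the dimension of the space of linear relations among its extreme rays. Hence a face has no larger excess than the cone.

THEOREM 1. *If $W$ has a certificate made of monotone cuts of excess at most $k$, then* [B$_k$] *holds. This is true even if each cut uses its own $K$ and $\gamma$.*

*Proof.* Let the current polyhedron $Q$ be nonempty with recession cone $R$, and let $\mu$ be the gradient of the next cut. By (2), $R\subseteq\operatorname{cone}\{t^s\}$, so $\mu r\geqslant0$ on $R$. Thus the next polyhedron is empty or again has recession cone $R$.

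Consider the first cut that leaves the empty set. Then $h<0$ on $Q$, which forces $\mu r=0$ on $R$. So $R$ lies in the face $S=\operatorname{cone}\{t^s:\mu t^s=0\}$. For $w\in Q$, (2) gives $w+S\subseteq C$, and therefore $S\subseteq D$. ∎

For the converse we use the following form of [A], which is automatic when $Z$ is compact:

[A$^+$] Hypothesis [A] holds and the solution set of the leader relaxation is bounded.

THEOREM 2. *Assume* [A$^+$] *and* [B$_k$], *and let $K>0$ and $\gamma>\Theta^*$. Then $W$ has a certificate made of monotone cuts of excess at most $k$. The same holds for $\gamma=\Theta^*$ if every maximizer of $\Theta(\cdot,K)$ over $W$ is a nondegenerate vertex.*

The proof lifts cuts from a slice to the whole polyhedron. This device is modelled on the rotation of cuts from a face in integer programming [8]. Call a cut *admissible* if it is monotone and its cone is full-dimensional with excess at most $k$. Write $Q^\eta$ for the set of points within distance $\eta$ of $Q$, and $|z|=z_1+\dots+z_j$ for $z\in\mathbb R^j_+$.

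LEMMA 1. *Let $Q_0=\{\xi\in\mathbb R^n:g_i(\xi)\geqslant0\ \forall i\}$ be a nonempty polyhedron with a certificate of admissible cuts relative to $C_0$. For $j\geqslant1$, $L\geqslant0$ and $\eta>0$, define in $\mathbb R^n\times\mathbb R^j$*

$$\tilde Q_0=\{(\xi,z):z\geqslant0,\ g_i(\xi)+L|z|\geqslant0\ \forall i\},\qquad\tilde C=C_0^\eta\times\{z\geqslant0:|z|\leqslant\eta\}.$$

*Then finitely many admissible cuts relative to $\tilde C$ reduce $\tilde Q_0$ to a subset of $\{|z|\geqslant\delta\}$, for some $\delta>0$.*

*Proof.* We replace each cut $h(\xi)\geqslant0$ in turn by a cut of the form $h(\xi)+L'|z|\geqslant0$. Suppose this has been done for the first $l$ cuts, which leave $Q_l\neq\emptyset$, and let the lifted cuts leave $\tilde Q_l$. By Farkas' lemma, an affine function $f$ that is nonnegative on $Q_l$ is a nonnegative combination of the constraints of $Q_l$ and the constant 1. Hence $f(\xi)+M|z|\geqslant0$ on $\tilde Q_l$ for all large $M$.

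Let the next cut have function $h$ and cone $\Sigma=v+T$, and take $u$ in the interior of $T$. Each facet inequality of $\Sigma$ increases strictly along $u$. So for large $M$ the set

$$\tilde\Sigma=\{(\xi,z):z\geqslant0,\ \xi+M|z|u\in\Sigma\}\tag{3}$$

contains $\tilde Q_l$. It is linearly isomorphic to $\Sigma\times\mathbb R^j_+$, so it is pointed, full-dimensional and of the same excess as $\Sigma$. For $M'>0$ put

$$\tilde h(\xi,z)=h(\xi+M|z|u)+M'|z|.$$

This function has the required form and is nondecreasing along the edges of $\tilde\Sigma$.

Suppose $\tilde h<0$ at a point of $\tilde\Sigma$. Then $\xi'=\xi+M|z|u$ lies in $\Sigma$ and has $h(\xi')<0$, so $\xi'\in C_0$. Moreover $M'|z|<-h(\xi')\leqslant-h(v)$. For large $M'$ this gives $|z|\leqslant\eta$ and $\|\xi-\xi'\|\leqslant\eta$, which proves (2).

After the last cut, $-1$ is a nonnegative combination of the $g_i$ and the original cuts. The same combination of the lifted inequalities reads $-1+L''|z|\geqslant0$, and we may take $L''>0$. ∎

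PROPOSITION 1. *Let $Q\subseteq\mathbb R^n$ be a nonempty polyhedron whose recession cone $S$ is pointed with excess at most $k$. For every $\eta>0$, $Q$ has a certificate of admissible cuts relative to $Q^\eta$.*

*Proof.* We use induction on $n$. For $n=0$ take $h=-1$. For $n\geqslant1$, let $z$ be a linear form of norm one that is nonnegative on $S$. Call $t$ *attainable* if finitely many admissible cuts reduce $Q$ to a subset of $\{z\geqslant t\}$. We claim that every $t$ is attainable.

The value $\min_Qz$ is attainable. Suppose that the attainable values have a finite supremum. Choose orthonormal coordinates $(\xi,z)$ and move the origin so that this supremum is 0. The slice $Q\cap\{z=0\}$ is nonempty. Otherwise $\max_Qz<0$, some attainable value would leave the empty set, and every value would be attainable.

Write $Q=\{(\xi,z):g_i(\xi)+c_iz\geqslant0\ \forall i\}$, let $L=\max_i|c_i|$, and put

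$$Q_0=\{\xi:g_i(\xi)+L\kappa\geqslant0\ \forall i\}.$$

By Hoffman's error bound [6], we can fix $\kappa\in(0,\eta/4]$ so that every point of $Q_0$ is within $\eta/4$ of the slice. The recession cone of $Q_0$ is the face $S\cap\{z=0\}$. By induction, $Q_0$ has a certificate of admissible cuts relative to $C_0=Q_0^{\eta/4}$. Apply Lemma 1 with $j=1$ and with $\eta/4$ in place of $\eta$, obtaining $\delta>0$.

For every $t\in[-\kappa,0]$ we have

$$Q\cap\{z\geqslant t\}\subseteq\tilde Q_0+(0,t),\qquad\tilde C+(0,t)\subseteq Q^\eta.$$

The first inclusion follows from $c_iz\leqslant L\kappa+L(z-t)$. For the second, $\xi$ is within $3\eta/4$ of the slice and the last coordinate is within $\eta/4$ of 0. Translating the lifted cuts, we see that $t+\delta$ is attainable whenever such a $t$ is. Since $\delta$ does not depend on $t$, the supremum cannot be 0. The claim follows.

If $\dim S<n$, choose $z$ vanishing on $S$. It is bounded on $Q$, and attaining a large $t$ leaves the empty set. If $\dim S=n$, fix $v\in Q$ and apply the claim to each facet form $z$ of $S$, with $t=z(v)$. What remains lies in $v+S\subseteq Q$. The cut $h=-1$ with $\Sigma=v+S$ removes it. ∎

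LEMMA 2. *Assume* [A$^+$]. *If $\emptyset\neq Q\subseteq W$ and $\sup_Q\Theta(\cdot,K)<\gamma$, then $Q^\eta\subseteq C$ for some $\eta>0$.*

*Proof.* The set $C$ is described by finitely many inequalities. Each vertex $(x,y)$ of $Z$ gives

$$F(x,y)-K[w(p-Ax)-dy]\leqslant\gamma,$$

and each extreme direction $(\bar x,\bar y)$ of $Z$ gives

$$F(\bar x,\bar y)+K(wA\bar x+d\bar y)\leqslant0.$$

By [A$^+$], $F(\bar x,\bar y)<0$. On $W$ we have $wA\bar x+d\bar y\leqslant w(A\bar x+B\bar y)\leqslant0$. So all these inequalities have slack bounded away from zero on $Q$. ∎

*Proof of Theorem 2.* Let $\gamma>\Theta^*$ and take $S$ from [B$_k$]. By Lemma 2, $W^\eta\subseteq C$ for some $\eta>0$. The polyhedron $W+S$ has recession cone $S$, because $R\subseteq S$. Also $(W+S)^\eta\subseteq C$, because $S\subseteq D$. Proposition 1 gives a certificate for $W+S$, and hence for $W$.

If $\gamma=\Theta^*$, first cut off a small simplex of $W$ at each maximizing vertex. On $W$, the function $\Theta(\cdot,K)$ is a maximum of finitely many affine functions that are bounded above. Its supremum over the remaining polyhedron is therefore attained, and is below $\gamma$. Apply the preceding argument to that polyhedron. ∎

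## 4. Checking the assumption

Let $N$ be the cone generated by the columns of $(B\ \ I)$. It consists of the right-hand sides for which the follower is feasible.

PROPOSITION 2. *Let $Z$ be compact. Then* [B$_0$] *holds if and only if there are linearly independent $q^1,\dots,q^m\in N$ whose cone contains $p-Ax$ for all $x\in X$. In that case there is an affine map $y(\cdot)$ with $(x,y(x))\in Z$ for all $x\in X$.*

*Proof.* By compactness, $By+s=0$ has no nonzero solution $(y,s)\geqslant0$. So $N$ is pointed and its dual cone $R$ is full-dimensional. Taking dual cones in $R\subseteq S\subseteq D$ gives the equivalence.

Now write $q^i=By^i+s^i$ with $y^i,s^i\geqslant0$, and $p-Ax=\sum_i\lambda_i(x)q^i$. The $\lambda_i$ are affine and nonnegative on $X$. Take $y(x)=\sum_i\lambda_i(x)y^i$. ∎

Thus, for compact $Z$, monotone simplicial cuts can finish only if the follower has a feasible affine decision rule. On the other hand, [B$_0$] holds if $B\geqslant0$ or $m\leqslant2$, since $R$ is then simplicial. It also holds if $Z$ is compact and $n_1=1$: the vectors $p-Ax$ then generate a pointed cone with at most two edges, and these can be completed to a basis by unit vectors. In particular, the example that motivates [B] in [4] satisfies [B$_0$].

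Hypothesis [B] can be checked by linear programming. Its replacement is harder to check.

THEOREM 3. *Deciding* [B$_0$] *is NP-hard, even when $Z$ is compact. Hence it is NP-hard to decide, given $K>0$ and $\gamma>\Theta^*$, whether $W$ has a certificate of monotone simplicial cuts.*

We adapt the reduction of Vavasis [12] for the intermediate simplex problem, and the square gadget below is his. His outer polyhedron is given by inequalities, whereas $N$ is given by generators, so we include the argument.

*Proof.* Let $H\subseteq G\subseteq\mathbb R^\ell_+$ be finite sets of nonzero rational vectors, with $H$ spanning $\mathbb R^\ell$. Change coordinates so that $\ell$ members of $G$ are the unit vectors, and let the others be the columns of $B_0$. Consider (P) with zero objectives, so that $\Theta^*=0$, and with constraints

$$B_0y\leqslant\sum_{q\in H}x_q\,q,\qquad\sum_{q\in H}x_q\leqslant1.$$

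Then $Z$ is compact, $N=\operatorname{cone}G\times\mathbb R_+$, and the vectors $p-Ax$ generate $\operatorname{cone}H\times\mathbb R_+$. A face of a simplicial cone is simplicial. So by Proposition 2, [B$_0$] holds exactly when some simplicial cone $T$ satisfies

$$H\subseteq T\subseteq\operatorname{cone}G.\tag{4}$$

Let $\Omega=\{(0,\frac12),(1,\frac12),(\frac12,\frac14),(\frac12,\frac34)\}$. The only triangles in $[0,1]^2$ that contain $\Omega$ are

$$T_\sigma=\operatorname{conv}\{(\sigma,0),(\sigma,1),(1-\sigma,\tfrac12)\},\qquad\sigma\in\{0,1\}.$$

Indeed, such a triangle has a vertex on each vertical side of the square. If it had just one on each, the segment from $(0,\frac12)$ to $(1,\frac12)$ would be an edge, with points of $\Omega$ on both sides. So one vertical side carries an edge. The vertical chord at $\frac12$ is half as long as that edge, so the edge has length 1.

Take a 3-SAT formula with $n$ variables and $c$ clauses, each on three distinct variables. We work in $(\mathbb R^3)^n\times\mathbb R^c$. For $\omega\in[0,1]^2$, let $[\omega]_i$ have $(\omega,1)$ in block $i$ and zeros elsewhere. In the last block, let $e_j$ be the unit vectors and $\mathbf 1$ their sum. Let $\kappa_i^\sigma$ be the indicator vector of the clauses having a literal that is falsified by giving variable $i$ the value $\sigma$.

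The set $H$ consists of the $e_j$, the vectors $[\omega]_i+\mathbf 1$ for all $i$ and $\omega\in\Omega$, and

$$q^0=\sum_i[\tfrac12,\tfrac12]_i+\mathbf 1.$$

The set $G$ consists of $H$ and, for all $i$ and $\sigma$, the three vectors

$$[\sigma,0]_i+\kappa_i^\sigma,\qquad[\sigma,1]_i+\kappa_i^\sigma,\qquad[1-\sigma,\tfrac12]_i.\tag{5}$$

An assignment $(\sigma_i)$ satisfies the formula exactly when

$$\tfrac12\sum_i\kappa_i^{\sigma_i}\leqslant\mathbf 1.\tag{6}$$

Given such an assignment, let $T$ be generated by the $e_j$ and the vectors (5) with $\sigma=\sigma_i$. It is simplicial. It contains each $[\omega]_i+\mathbf 1$, since $\omega\in T_{\sigma_i}$ and $\kappa_i^{\sigma_i}\leqslant\mathbf 1$. The centre of the square has weights $\frac14,\frac14,\frac12$ in $T_\sigma$, so (6) gives $q^0\in T$.

Conversely, let $T$ satisfy (4). It has $3n+c$ generators. The $e_j$ are extreme rays of $\operatorname{cone}G$, so they are among them. Deleting the last block sends the other $3n$ generators to linearly independent vectors in the product of the cones over the squares.

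The vectors $[\omega]_i$, $\omega\in\Omega$, span block $i$ and can use only projected generators supported in that block. So each block has exactly three generators. After scaling, they are the vertices of some $T_{\sigma_i}$. A vector of $\operatorname{cone}G$ that projects to the corner $[\sigma_i,0]_i$ or $[\sigma_i,1]_i$ can use only the corresponding vector (5) and the $e_j$. Its last block is therefore at least $\kappa_i^{\sigma_i}$. The expansion of $q^0$ gives weight $\frac14$ to each of these corner generators, and (6) follows.

The second assertion follows from Theorems 1 and 2. ∎

## 5. Nonmonotone cuts

Monotone cuts never shrink the recession cone of a polyhedron that they leave nonempty. The negative edge extensions of Glover [5] can do so (see also [3, 9]). We therefore consider all simplicial cuts, monotone or not. This class contains Glover's cuts. As in [10], it also allows an apex outside $C$.

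THEOREM 4.

(i) *Assume* [A$^+$] *and $\gamma>\Theta^*$. If every $m$ columns of $(B\ \ I)$ are linearly independent, then $W$ has a certificate of simplicial cuts.*

(ii) *If $R=D$ is full-dimensional and each of its extreme rays lies in at least $m$ facets, then $W$ has no certificate of simplicial cuts, for any values of $K$ and $\gamma$.*

*Proof.* (i) Put $\lambda(\omega)=1-\mathbf 1\omega$. The map $w\mapsto\omega=w/(1+\mathbf 1w)$ takes $W$ onto the part with $\lambda>0$ of the polytope

$$\hat W=\{\omega\geqslant0:\omega B\geqslant\lambda(\omega)d,\ \lambda(\omega)\geqslant0\}.$$

At a point of $\hat W$ with $\lambda=0$, the active constraints have linearly independent gradients. Indeed, the columns of $(B\ \ I)$ orthogonal to $\omega\neq0$ are fewer than $m$, hence independent, and $\mathbf 1$ is not orthogonal to $\omega$.

We remove the faces $E$ of $\hat W$ contained in $\{\lambda=0\}$, in order of increasing dimension. Suppose the current polytope $Q$ meets $E$ but none of its proper faces. Use affine coordinates $(\xi,z)$, where $z$ lists the slacks of the constraints active on all of $E$. One of these slacks is $\lambda$.

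Describe $Q_0=Q\cap E$ by setting $z=0$ in the constraints of $Q$. In the notation of Lemma 1, $Q\subseteq\tilde Q_0$ for large $L$. The other constraints of $\hat W$ are strict on the compact set $Q_0$. So, with $C_0=Q_0^\eta$ and $\eta$ small, $\tilde C\subseteq\hat W$. Proposition 1 and Lemma 1, with $k=0$, now remove $E$ by simplicial cuts relative to $\hat W$.

It remains to carry these cuts back to $W$. Every affine function of $\omega$ has the form $\varphi\omega+\varphi_0\lambda(\omega)$. When $\mathbf 1w\geqslant0$, it has the same sign as $\varphi w+\varphi_0$. By (3), each cone used is given by $\lambda\geqslant0$ and $m-1$ further inequalities. Their vectors $\varphi^i$ are linearly independent and orthogonal to the apex $\omega^0$, while $\mathbf 1\omega^0=1$. Therefore

$$\Sigma=\{w:\mathbf 1w\geqslant0,\ \varphi^iw+\varphi^i_0\geqslant0,\ 1\leqslant i<m\}$$

is a translated simplicial cone containing the current part of $W$. A point of $\Sigma$ that violates the transformed cut maps into $\hat W$, so it lies in $W\subseteq C$. Thus (2) holds.

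These cuts leave a bounded part of $W$. Lemma 2 and Proposition 1 remove it.

(ii) Let $Q$ be nonempty with recession cone $R$. Consider a simplicial cut, with gradient $\mu$ and cone $v+T$, that removes some $w\in Q$. Then $R\subseteq T$. Applying (2) along rays from $w$ gives

$$\{r\in T:\mu r\leqslant0\}\subseteq D=R.$$

Suppose $\mu=0$, or $\mu r<0$ for some extreme ray $r$ of $R$. In either case $T$ and $R$ coincide near a nonzero point of an extreme ray of $R$. This is impossible, because such a point lies in at most $m-1$ facets of $T$.

So $\mu$ is nonnegative on $R$ and positive on its interior. The next polyhedron is again nonempty with recession cone $R$. ∎

## 6. Examples

We give three examples, each defeating a wider class of cuts than the one before. In all of them $Z$ is compact.

EXAMPLE 1. Here [B$_0$] holds, but the full cut sets $\Lambda(w^1)$ never finish, even if all of them are kept. The leader maximizes $x\geqslant0$, and the follower solves

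$$\max_y\{y:\ y\leqslant x,\ \ y\leqslant1,\ \ -y\leqslant2-x,\ \ y\geqslant0\}.$$

Then $X=[0,3]$ and $W=\{w\geqslant0:w_1+w_2-w_3\geqslant1\}$. The vertices $(0,1,0)$ and $(1,0,0)$ have $\Theta$-values $3$ and $\max\{1,3-2K\}$. The local search of [4] thus stops at $(0,1,0)$. Fix any $K>0$ and $\gamma\geqslant3$, and impose all cuts of $\Lambda(w^1)$ there. Then continue with any vertex of what remains.

Consider the polyhedra

$$w_1\geqslant\beta_1,\qquad w_2\geqslant\beta_2,\qquad w_3\geqslant\beta_3,\qquad w_1+w_2-w_3\geqslant\beta_4,$$

of which $W$ is one. Their slacks satisfy $s_1+s_2-s_3-s_4=\Delta$, where $\Delta=\beta_3+\beta_4-\beta_1-\beta_2$. If $\Delta\neq0$, there are exactly two vertices, both nondegenerate. The edge joining them has direction $\pm(1,-1,0)$ or $\pm(0,0,1)$. None of these directions lies in $D$, because $x-1$ and $2-x$ change sign on $X$. All other edges have directions in $R$.

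So exactly one steplength is finite, and the cuts amount to a parallel shift of one facet. If the other vertex has $\Theta<\gamma$, the facet moves strictly past it. Since $\Delta$ vanishes precisely when the facet reaches that vertex, $\Delta$ changes sign and stays nonzero.

The points of $W$ with $\Theta=\gamma$ form a union of faces that miss $(1,0,0)$. They lie in the facet $w_1=0$, which the first cut removes. The argument therefore applies at every step, and two vertices remain forever.

EXAMPLE 2. Let the objectives be arbitrary and the constraints be

$$y\leqslant x_1,\qquad y\leqslant x_2,\qquad-y\leqslant1-x_1-x_2,\qquad x,y\geqslant0.$$

Then $X=[0,1]^2$. A feasible $y$ equals 0 at three corners of $X$ and 1 at the fourth, so there is no feasible affine rule. By Proposition 2 and Theorem 1, no sequence of monotone simplicial cuts exhausts $W$, however large the tolerance. By the remarks after Proposition 2, neither $m$ nor $n_1$ can be smaller in such an example with $Z$ compact.

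The failure persists under small perturbations of $(A,B,p)$. Indeed, $Z$ is compact and has a strictly feasible point, so it varies continuously with the data. Feasible affine rules for data converging to these would have a subsequence converging to a feasible affine rule here.

In contrast, Theorem 4(i) applies. So nonmonotone simplicial cuts succeed for every positive tolerance.

EXAMPLE 3. Let the objectives again be arbitrary, with $x,y\geqslant0$ and

$$\begin{aligned}y_1+y_2+y_4&\leqslant x_1,\\ y_1+y_3+y_4&\leqslant x_2,\\ y_2+y_3+y_4&\leqslant x_3,\\ -y_1-y_2-y_3-2y_4&\leqslant1-x_1-x_2-x_3.\end{aligned}$$

The columns of $(B\ \ I)$ are the eight vectors $(u,1-\mathbf 1u)$ with $u\in\{0,1\}^3$, and $p-Ax=(x,1-\mathbf 1x)$. Hence $X=[0,1]^3$, and $R=D$ is dual to the cone over a cube. It is the cone over an octahedron, and each of its extreme rays lies in four facets. By Theorem 4(ii), no sequence of simplicial cuts exhausts $W$, with or without negative edge extensions.

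## 7. Conclusions

For monotone cuts of excess at most $k$, the compactness hypothesis of [4] cannot be weakened beyond [B$_k$]. Under [A$^+$] and with a positive tolerance, it can be weakened exactly that far. In the simplicial case the resulting condition is NP-hard to check, and it fails on an open set of problems with three constraints.

The positive results assert that a certificate exists and give no bound on its length. They use cones whose apex may lie outside the current polyhedron, and Example 1 shows that full-length cuts at vertices would not suffice. We leave open whether shortened simplicial cuts at vertices suffice under [B$_0$]. We also leave open the exact condition for nonmonotone cuts.
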